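# On Submodular Maximization over Matchings without an Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

A function can be monotone and submodular on the feasible sets of a constraint, yet have no monotone submodular extension to the remaining sets. For bipartite matchings, local search gives a $(1/2-\varepsilon)$-approximation whenever such an extension exists. We construct monotone submodular objectives, defined only on matchings, for which a $0.48$-approximation requires exponentially many value queries. We also show that, when no extension is assumed, the greedy ratio $1/(p+1)$ is optimal on $p$-extendible systems given by an oracle, and can be beaten by a very small constant on matchings of simple bipartite graphs.

## 1 Introduction

In many selection problems, only the choices that can be carried out have a meaningful value. For example:

**Sensor Assignment:** There are $n$ sites and $n$ different sensors. A deployment puts each sensor on at most one site, and at most one sensor on each site. Adding a sensor never hurts, and it helps less in a larger deployment. No value is attached to putting one sensor in two places, or two sensors in one place. Which deployment is best?

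This is an instance of

$$\max\; g(S)\quad\text{subject to}\quad S\in\mathcal I, \tag{1}$$

where $g$ is defined, monotone and submodular only on the independence system $\mathcal I$. In the example, $\mathcal I$ consists of the matchings of $K_{n,n}$.

Singh, Guillory and Bilmes [14] met such functions in their study of bisubmodular maximization. They noticed that the greedy analysis of Fisher, Nemhauser and Wolsey [4] uses values of infeasible sets. They proved that a submodular extension always exists, though a monotone one may not, and they recovered the classical guarantee by assuming a monotone extension. Under the same assumption, the local search of Lee, Sviridenko and Vondrák [7] achieves $1/2-\varepsilon$ on the intersection of two matroids, and hence on bipartite matchings.

We ask how much survives when the assumption is dropped. For one matroid the optimal ratio is $1/2$, by the greedy algorithm and the lower bound of Iwata, Tanigawa and Yoshida [6]. To our knowledge, $1/2$ was also the strongest barrier known for two matroids. For objectives that are monotone and submodular only over $\mathcal I$, we prove the following.

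1. On $p$-extendible systems given by an independence oracle, the optimal ratio is exactly $1/(p+1)$ (Section 3).
2. On the matchings of $K_{n,n}$, a $0.48$-approximation needs $e^{\Omega(n)}$ value queries (Section 4). This is our main result. No algorithm can keep the guarantee of [7] without the extension, even for two explicitly given partition matroids.
3. On the matchings of a simple bipartite graph, the ratio $1/3+10^{-22}$ is achievable in randomized polynomial time (Section 5).

So the optimal ratio for Sensor Assignment lies strictly between the value $1/3$ for $2$-extendible systems and the value $1/2$ for matroids. We do not determine it exactly.

The main construction hides a second statistic. A standard hard function depends on how many elements a set shares with a hidden optimum. Ours also depends on how many optimal edges the set *blocks*. Matchings that block unusually few optimal edges are what hold the standard construction at $1/2$. An algorithm cannot find these matchings, so we can change their values.

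## 2 Preliminaries

An independence system $\mathcal I$ is a nonempty family of subsets of a finite ground set that is closed under taking subsets. We write $S+e$ for $S\cup\{e\}$, $g(e\mid S)$ for $g(S+e)-g(S)$, and $t_+$ for $\max(t,0)$.

**Definition 1 (cf. [14]).** A function $g:\mathcal I\to\mathbb R$ is *monotone submodular over $\mathcal I$* if $g(\emptyset)=0$ and
$$g(e\mid A)\ge g(e\mid B)\ge0$$
whenever $A\subseteq B$, $e\notin B$ and $B+e\in\mathcal I$.

It suffices to check the first inequality when $|B\setminus A|=1$.

**Definition 2 ([8]).** $\mathcal I$ is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ has $(B\setminus Y)+e\in\mathcal I$.

An intersection of $p$ matroids is $p$-extendible.

A query to $S$ reports whether $S\in\mathcal I$ and, if so, returns $g(S)$. Algorithms may be randomized, and ratios refer to the expected value of the output. Our lower bounds allow unlimited computation. They use the following standard fact.

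**Lemma 1.** *Consider a random instance whose values are always at most $B$, and a fixed reference instance whose values are at most $A$. Suppose that the two answer each fixed query identically with probability at least $1-q$. Then any algorithm making $Q$ queries has expected value at most $A+(Q+1)qB$ on some instance in the support.*

*Proof.* Fix the algorithm's coins and count its output as a query. Its run on the reference instance determines at most $Q+1$ sets. With probability at least $1-(Q+1)q$, the random instance agrees on all of them, and the two runs coincide. Now average over the coins. □

We also use Hoeffding's inequality [5]: a hypergeometric variable with at most $m$ draws exceeds its mean by $t$ or more with probability at most $e^{-2t^2/m}$.

## 3 Extendible Systems

The greedy algorithm repeatedly adds a feasible element of largest marginal value until its set is maximal. Its guarantee needs no extension. The argument is the one used for $k$-submodular functions in [11, 13, 16].

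**Proposition 1.** *If $g$ is monotone submodular over a $p$-extendible system, then greedy is a $1/(p+1)$-approximation.*

*Proof.* Let $S_i=S_{i-1}+s_i$ be the greedy sets, and let $O_0$ be optimal. Given an independent $O_{i-1}\supseteq S_{i-1}$, choose $Y\subseteq O_{i-1}\setminus S_{i-1}$ with $|Y|\le p$ such that $O_i=(O_{i-1}\setminus Y)+s_i$ is independent. Then
$$g(O_{i-1})-g(O_i)\le\sum_{y\in Y}g(y\mid S_{i-1})\le p\,g(s_i\mid S_{i-1}).$$
The last $S_i$ is maximal, so it equals $O_i$. Sum over $i$. □

**Theorem 1.** *Fix an integer $p\ge1$ and $\varepsilon>0$. A $(1/(p+1)+\varepsilon)$-approximation for functions that are monotone submodular over an oracle-given $p$-extendible system on $n$ elements requires $e^{\Omega(n)}$ queries.*

*Proof.* The independence system is essentially that of Feldman, Harshaw and Karbasi [3]; we change the objective. Fix $\delta\in(0,1/4)$, take $m$ large, and let $r=\lfloor p(1-\delta)m\rfloor$ and $2r/\delta\le n=O(m)$. For a uniformly random $r$-set $O$, put
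$$a(S)=\left(\frac{|S\cap O|}{m}-\delta\right)_+,\qquad b(S)=\frac{|S|}{m}-a(S).$$
Declare $S$ independent if $a(S)+p\,b(S)\le p$. Adding an element raises the left side by between $1/m$ and $p/m$. In Definition 2 it therefore suffices to remove any $\min(p,|B\setminus A|)$ elements of $B\setminus A$. The set $O$ is independent.

Write $u=1-b$ and define
$$H(b)=\int_0^b(1-t)^{1/p}\,dt,\qquad \Phi(a,b)=H(b)+a\,u^{1/p},\qquad g(S)=\Phi(a(S),b(S)).$$
On the region $0\le a\le pu$, the derivatives
$$\Phi_a=u^{1/p},\qquad \Phi_b=u^{1/p}-\frac ap\,u^{1/p-1}$$
are non-negative and non-increasing in both $a$ and $b$. They agree when $a=0$. So $g$, viewed as a function of $|S\cap O|/m$ and $|S\setminus O|/m$, has gradient $(\Phi_a,\Phi_b)$. Since $a$ and $b$ are non-decreasing in these two quantities, $g$ is monotone submodular over the system.

A fixed set of size at most $m+1$ has $a(S)=0$ with probability $1-e^{-\Omega(m)}$. Every larger set contains a fixed set of size $m+1$, and is dependent if that subset is. Lemma 1 thus applies with the reference instance $H(|S|/m)$ on the sets of size at most $m$. Here $A=H(1)=p/(p+1)$ and $B=p$. Finally,
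$$g(O)\ge(r/m-\delta)(1-\delta)^{1/p},$$
which approaches $p$ for small $\delta$ and large $m$. □

## 4 Bipartite Matchings

Theorem 1 hides the optimum in the constraint as well as in the objective. We now fix a constraint that the algorithm knows completely.

**Theorem 2.** *There is a constant $\kappa>0$ such that, for all large $n$, no randomized algorithm making at most $e^{\kappa n}$ queries is a $0.48$-approximation for all functions that are monotone submodular over the matchings of $K_{n,n}$.*

### 4.1 Blocking the Optimum

Fix a perfect matching $O$. Describe a matching $S$ by $z(S)=(\alpha,\beta,\gamma)$, where
$$\alpha=\frac{|S\cap O|}{n},\qquad \beta=\frac{|S\setminus O|}{n},\qquad
\gamma=\frac{|\{o\in O: o\text{ meets no edge of }S\setminus O\}|}{n}.$$
The edges of $S\cap O$ meet no other edge of $S$, and the left ends of $S\setminus O$ lie on distinct edges of $O$. Hence
$$\alpha\le\gamma\le1-\beta. \tag{2}$$

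The following informal picture motivates the construction. A matching chosen without knowledge of $O$ has $\alpha\approx0$ and $\gamma\approx(1-\beta)^2$. We want its value to be a function $G$ of its size alone, while $O$ has value $1$.

Suppose the objective ignored $\gamma$. Exchanging edges along alternating cycles turns $O$ into another perfect matching while keeping $\alpha+\beta\approx1$. By monotonicity and submodularity, value is lost along this path at rate at most $G'(\beta)$. This gives $1-G(1)\le G(1)$, the barrier of $1/2$.

However, that path has $\gamma\approx1-\beta$, far above the typical value. We use a base function with $G(1)<1/2$, which fails to be monotone near the path. We repair it with a correction that vanishes for $\gamma\le(1-\beta)^2$. The concavity of the base function absorbs the correction's violations of submodularity.

### 4.2 The Base Function and the Correction

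Let $\lambda=1.45$, and write $u=1-b$ throughout. Define $G$ on $[0,1]$ by $G(0)=0$ and
$$G'(b)=u-\lambda\left(\frac{u-u^3}{2}+u^2\ln u\right),$$
with $0\ln0=0$. Then $G'(0)=1$ and
$$G(1)=\frac12-\lambda\left(\frac18-\frac19\right)=\frac12-\frac{\lambda}{72}<0.47987. \tag{3}$$

On the triangle $T=\{(a,b):a,b\ge0,\ a+b\le1\}$, the base function is
$$\Gamma(a,b)=G(b)+aG'(b).$$
For $u>0$ and $0\le a\le c\le\min(u,1)$, the correction is
$$K(a,b,c)=\begin{cases}\displaystyle\frac\lambda2\int_{u^2}^{c}(a-s)\left(1-\frac{u^2}{s}\right)ds&\text{if }c>u^2,\\[2mm]0&\text{otherwise.}\end{cases}$$
Negative values of $b$ are allowed in $K$.

We compare $\Gamma$ and $K$ through three continuous functions on $T$:
$$\rho_1=\lambda u(a\ln u+ub),\qquad \rho_2=-\lambda u\ln u,\qquad \rho_3=\lambda b(3u-a).$$
Both $\rho_2$ and $\rho_3$ are non-negative. Letter subscripts denote partial derivatives.

**Lemma 2.** *$\Gamma$ is continuously differentiable on $T$, with $\Gamma_a\ge0$ and $\Gamma_b\ge\rho_1$. For $b<1$,*
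$$\Gamma_{ab}\le-\rho_2-10^{-3},\qquad \Gamma_{bb}\le-\rho_3-10^{-3}.$$

For $j\in\{0,1,2\}$, let $D_j$ be the derivative in direction $v_j=(0,1,-j)$. This direction corresponds to adding an edge that newly blocks $j$ edges of $O$.

**Lemma 3.** *$K$ is continuously differentiable, and its gradient vanishes where $c\le u^2$. With each $\rho_i$ evaluated at $(a,b_+)$,*
$$K_a\ge0,\qquad K_c\le0,\qquad D_jK\ge-\rho_1.$$
*Where $c\ne u^2$, for all $i,j\in\{0,1,2\}$,*
$$K_{aa}=0,\qquad D_jK_a\le\rho_2,\qquad D_iD_jK\le\rho_3.$$

Both lemmas are proved in the Appendix.

### 4.3 The Set Function

Let $\varepsilon=10^{-4}$. Fix $\delta\in(0,1)$ small enough that:

- each $\rho_i$ changes by at most $\varepsilon$ between points of $T$ whose coordinates differ by at most $2\delta$;
- $(1-\delta)G'(\delta)\ge1-\varepsilon$.

Consider the convex polytope
$$\Omega=\{(\alpha,\beta,\gamma):(\alpha,\beta)\in T,\ \ \alpha\le\gamma\le\min(1,\,1-\beta+\delta)\}.$$
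For a point of $\Omega$, put
$$P=\big((\alpha-\delta)_+,\ \beta+\min(\alpha,\delta)\big),\qquad P'=\big(\alpha,\ (\beta-\delta)_+\big).$$
Both lie in $T$, and their coordinates differ by at most $2\delta$. Define
$$F(\alpha,\beta,\gamma)=\Gamma(P)+K(\alpha,\beta-\delta,\gamma)+\varepsilon(\alpha+\beta),\qquad g_O(S)=F(z(S)).$$
By (2), $z(S)\in\Omega$ for every matching $S$.

**Lemma 4.** *For $n\ge1/\delta$, the function $g_O$ is monotone submodular over the matchings of $K_{n,n}$. It satisfies $g_O(O)\ge1$ and $g_O\le2$.*

*Proof.* Call $v_*=(1,0,0)$, $v_0$, $v_1$ and $v_2$ the *step directions*. Adding an edge to a matching moves $z(S)$ by $1/n$ times a step direction.

*First derivatives.* Since $\Gamma_a(0,b)=\Gamma_b(0,b)$, the function $F$ is continuously differentiable, including at $\alpha=\delta$. Lemmas 2 and 3 give
$$\begin{aligned}
F_\alpha&=\Gamma_a(P)+K_a+\varepsilon\ge0,\\
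D_jF&=\Gamma_b(P)+D_jK+\varepsilon\ge\rho_1(P)-\rho_1(P')+\varepsilon\ge0,\\
F_\gamma&=K_c\le0.
\end{aligned}$$
So $g_O$ is monotone. Also $g_O(\emptyset)=F(0,0,1)=0$.

*Second derivatives.* We claim that the derivative of $F$ in any step direction is non-increasing along any step direction.

Along a segment in a step direction, this derivative is continuous, and it is differentiable outside finitely many points. To see this for the correction term, note that along $v_j$ the quantity $\gamma-(1-\beta+\delta)^2$ is a nonconstant quadratic. Along $v_*$ it is constant, and if that constant is zero then the gradient of $K$ vanishes on the whole segment. For the base term, the only exceptional points are where the segment crosses $\alpha=\delta$ or reaches $\alpha+\beta=1$.

There are three cases for the pair of directions.

- For $v_*$ and $v_*$, the base term contributes $G''\le0$ if $\alpha<\delta$, and $0$ if $\alpha>\delta$. The correction contributes $0$.
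- For $v_*$ and $v_j$, in either order, the base term contributes $G''=\Gamma_{ab}(P)$ on both sides of $\alpha=\delta$. The total is at most $-\rho_2(P)-10^{-3}+\rho_2(P')<0$.
- For $v_i$ and $v_j$, the total is at most $-\rho_3(P)-10^{-3}+\rho_3(P')<0$.

This proves the claim.

*Submodularity.* Let $S+e+e'$ be a matching, with distinct $e,e'\notin S$. Put
$$\bar z=z(S)+z(S+e+e')-z(S+e').$$
The edge $e$ newly blocks no more edges of $O$ after $e'$ has been added than before. So $\bar z$ agrees with $z(S+e)$ in its first two coordinates, and its third coordinate satisfies
$$\gamma(S+e)\le\bar\gamma\le\gamma(S)\le1-\beta(S)\le1-\beta(S+e)+\delta.$$
Thus $\bar z\in\Omega$, and $F_\gamma\le0$ gives $g_O(S+e)\ge F(\bar z)$.

The points $z(S)$, $\bar z$, $z(S+e')$ and $z(S+e+e')$ span a possibly degenerate parallelogram in $\Omega$, with sides in step directions. Integrating the claim gives
$$g_O(e\mid S)\ge F(\bar z)-F(z(S))\ge g_O(e\mid S+e').$$

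*Values.* We have $g_O(O)=\Gamma(1-\delta,\delta)+\varepsilon\ge1$ by the choice of $\delta$. Each single edge has value $G(1/n)+\varepsilon/n\le2/n$, so submodularity gives $g_O\le2$. □

### 4.4 Hiding the Optimum

*Proof of Theorem 2.* Choose $O$ uniformly at random. Fix a matching $S$ and let $t=|S|/n$. Let $\gamma_0$ be the fraction of edges of $O$ that have neither end covered by $S$. Then $\gamma=\alpha+\gamma_0$.

The variable $n\gamma_0$ is hypergeometric with mean $n(1-t)^2$, so
$$\Pr\big[\gamma_0>(1-t)^2+\delta^2/2\big]\le e^{-\delta^4n/2}.$$
For $k=\lceil\delta^2n/2\rceil$, a union bound gives
$$\Pr\big[|S\cap O|\ge k\big]\le\binom nk\frac{(n-k)!}{n!}=\frac1{k!}.$$
Hence, with probability $1-e^{-\Omega(n)}$, we have $\alpha\le\delta^2/2\le\delta$ and
$$\gamma\le(1-t)^2+\delta^2\le(1-\beta+\delta)^2.$$
In that event the correction vanishes and $P=(0,t)$. So $g_O(S)=G(t)+\varepsilon t$, which does not depend on $O$.

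Apply Lemma 1 with this reference function. By (3) and Lemma 4, an algorithm making $Q$ queries has expected value at most
$$0.47997+2(Q+1)e^{-\Omega(n)}$$
on some $g_O$, whose optimum is at least $1$. For small enough $\kappa$ and $Q\le e^{\kappa n}$, this is below $0.48$ when $n$ is large. □

The extension theorem of [14] supplies a submodular extension that need not be monotone. Access to such an extension does not remove the obstacle.

**Corollary 1.** *Theorem 2 also holds for submodular functions defined on all edge sets, with all values available to the algorithm, if they need only be non-negative and monotone on matchings.*

*Proof.* Set $g_O(S)=-3^{|S|}$ when $S$ is not a matching. These values reveal nothing about $O$. If $S+e+e'$ is not a matching and $s=|S|$, then
$$g_O(S+e)+g_O(S+e')\ge-2\cdot3^{s+1}\ge2-3^{s+2}\ge g_O(S)+g_O(S+e+e').$$
The remaining submodular inequalities hold by Lemma 4. □

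## 5 Improving on Greedy

Matchings are $2$-extendible, so one might expect Theorem 2 to improve all the way to $1/3$. For simple bipartite graphs it does not.

**Theorem 3.** *There is a randomized polynomial-time $(1/3+10^{-22})$-approximation for functions that are monotone submodular over the matchings of a simple bipartite graph.*

We have not optimized the constant. By adding vertices and edges that $g$ ignores, we may assume that the graph is $K_{n,n}$. For bounded $n$ we use exhaustive search.

### 5.1 Repeated Residual Greedy

The algorithm performs $N=2n^7$ runs of a variant of Residual Random Greedy [1] and returns the best matching found. For each $m\in\{1,\dots,n\}$ it keeps a doubly stochastic matrix $x^m$, initially arbitrary, which changes only between runs.

A run starts from $S_n=\emptyset$ and passes through stages $m=n,\dots,1$. At stage $m$, the matching $S_m$ leaves $m$ vertices free on each side.

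1. Set $w_m(e)=g(e\mid S_m)$ if both ends of $e$ are free, and $w_m(e)=0$ otherwise.
2. Find a perfect matching $M_m$ of the free vertices that maximizes $\sum_{e\in M_m}(1+x^m_e)\,w_m(e)$.
3. Obtain $S_{m-1}$ by adding a uniformly random edge of $M_m$.

After the run, update $x^m$ by projected gradient ascent with the payoff vector
$$\ell_m(e)=w_m(e)\,\mathbf 1[e\notin M_m].$$

We use the regret bound for this update [17]. On a compact convex set of diameter at most $\Delta$, with any $N$ payoff vectors of norm at most $\Lambda$, step size $\Delta/(\Lambda\sqrt N)$ gives average regret at most $\Delta\Lambda/\sqrt N$ against every fixed point. We take $\Delta=\sqrt{2n}$ and $\Lambda=n\max_e g(\{e\})$.

### 5.2 Analysis

Let $O$ be an optimal perfect matching, and scale so that $g(O)=1$. All expectations include a uniformly random choice of run. With $\eta=n^{-2}$, the regret bound gives
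$$\mathbb E\,w_m(O\setminus M_m)\le\mathbb E\langle x^m,\ell_m\rangle+\eta. \tag{4}$$
Put $W_m=\mathbb E\,w_m(M_m)$. The expected value of a run is $\mathrm{ALG}=\sum_mW_m/m\le1$.

Call a free vertex $v$ *crowded* at stage $m$ if
$$\sum_{v'\text{ free}}\frac{x^m_{vv'}}{1+x^m_{vv'}}>\frac78.$$
Let $C_m$ be the expected sum of $x^m_ew_m(e)$ over the edges $e$ with a crowded end. The next lemma is proved in the Appendix.

**Lemma 5.** *For $m\le n/2$, we have $C_m\le2^{16}(m/n)^4$.*

*Proof of Theorem 3.* Let $O_m$ consist of the edges of $O$ with both ends free at stage $m$, and let
$$R_m=\mathbb E[g(S_m\cup O_m)-g(S_m)].$$
Then $R_n=1$ and $R_0=0$. Order $O_m$, and let $\zeta_m(o)$ be the marginal value of $o$ given $S_m$ and the earlier edges of $O_m$. Put $Z_m=\mathbb E\,\zeta_m(O_m\setminus M_m)$. We have $0\le\zeta_m(o)\le w_m(o)$ and $Z_m\le R_m$.

By submodularity, deleting edges of $O_m$ from $S_m\cup O_m$ costs at most their total $\zeta_m$-weight. Adding the chosen edge afterwards costs nothing. Only edges of $O_m\setminus M_m$ can be deleted, each with probability $2/m$. Therefore
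$$R_{m-1}\ge R_m-\frac{2Z_m+W_m}{m}. \tag{5}$$

The bipartite matching polytope is integral. So, by the choice of $M_m$, every fractional matching $y$ on the free vertices satisfies
$$w_m(M_m)-\langle x^m,\ell_m\rangle\ge\sum_ey_e(1+x^m_e)\,w_m(e)-\langle x^m,w_m\rangle. \tag{6}$$
Define $\sigma_m=W_m-Z_m+\eta$. By (4), $\sigma_m$ is at least the expectation of the left side of (6). Taking $y=x^m$ on the free vertices shows that $\sigma_m\ge0$.

Next take $y_e=\frac87x^m_e/(1+x^m_e)$ when both ends of $e$ are free and not crowded, and $y_e=0$ otherwise. This is a fractional matching. Since $\mathbb E\langle x^m,w_m\rangle\ge Z_m-\eta$ by (4), we obtain
$$Z_m\le7\sigma_m+8C_m+\eta. \tag{7}$$

Let $\sigma=\sum_m\sigma_m/m$. Summing (5) over all stages gives
$$3\,\mathrm{ALG}\ge1+2\sigma-2n\eta. \tag{8}$$
It remains to bound $\sigma$ from below. Let $k=\lfloor2^{-22}n\rfloor$, with $n$ large.

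From (5) and $Z_m\le R_m$ we get $R_{m-1}\ge(1-3/m)R_m-\sigma_m/m$. Hence
$$R_k\ge\binom k3\Big/\binom n3-\sigma.$$
On the other hand, (5), (7) and Lemma 5 give
$$R_k\le\sum_{m\le k}\frac{3Z_m+\sigma_m}{m}\le22\sigma+24\cdot2^{16}(k/n)^4+3n\eta.$$
Together these yield $23\sigma\ge\frac58\,2^{-66}-o(1)$. By (8), $\mathrm{ALG}\ge1/3+10^{-22}$ for all large $n$. □

## 6 Related Work

Submodularity over an independence system, and the question of what an extension is needed for, come from [14]. Later work concentrated on $k$-submodular functions, whose domain is one partition matroid [16, 6]. In the monotone case, Iwata, Tanigawa and Yoshida [6] gave the ratio $k/(2k-1)$ and the barrier $(k+1)/(2k)$. Chen [2] recently showed that $k/(2k-1)$ is optimal. These lower bounds apply to matchings in a disjoint union of stars, and they tend to $1/2$. They are the closest predecessors of Theorem 2, and they already contain the case $p=1$ of Theorem 1.

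Ohsaka and Yoshida [11] obtained $1/3$ for monotone $k$-submodular functions with a separate budget for each type. Their objectives are defined and monotone even when budgets are exceeded. Ours are not, and Theorem 2 makes no claim about their model.

For globally monotone submodular functions on $p$-extendible systems, [3] proved the barrier $1-e^{-1/p}$. Theorem 1 lowers it to the greedy ratio for our larger class of objectives. Pedramfar and Aggarwal [12] study algorithms restricted to feasible queries, with objectives that are still defined globally. Corollary 1 shows that our obstacle does not come from restricted queries.

Hiding an optimum by making typical values depend only on cardinality goes back to Nemhauser and Wolsey [10], and was developed in [9, 15]. The ingredient added here is the hidden blocking statistic and the correction $K$ built from it.

## 7 Conclusions

For monotone objectives on bipartite matchings, a monotone extension changes what can be achieved. With one, the ratio $1/2-\varepsilon$ is available. Without one, $0.48$ is out of reach, although the greedy ratio can still be beaten on simple graphs.

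Two questions remain: (i) the exact ratio for matchings, between $1/3+10^{-22}$ and $0.48$; (ii) whether a barrier below $1/2$ persists when the objective extends to one of the two partition matroids, as it does in [11].

## Appendix

*Proof of Lemma 2.* Differentiating with respect to $b$ gives
$$G''=-1+\lambda\left(\tfrac12+u-\tfrac32u^2+2u\ln u\right),\qquad G'''=-\lambda(3b+2\ln u).$$
So $\Gamma_a=G'$ and $\Gamma_b=G'+aG''$ are continuous on $T$. Also $\Gamma_a\ge u(1-\lambda/2)\ge0$.

Using $\ln u\le u-1$,
$$\Gamma_{ab}+\rho_2=-1+\lambda\left(\tfrac12+u-\tfrac32u^2+u\ln u\right)\le-1+\tfrac\lambda2(1-u^2)<-10^{-3}.$$
The left side is also the derivative of $\Gamma_b-\rho_1$ with respect to $a$. So $\Gamma_b-\rho_1$ is smallest at $a=u$. It vanishes there, because $G'+uG''=\lambda u^2(\ln u+b)$.

Finally, $\Gamma_{bb}+\rho_3=G''+aG'''+\lambda b(3u-a)$ is affine in $a\in[0,u]$. At $a=u$ it equals $-1+\frac\lambda2(1-u^2)<-10^{-3}$. At $a=0$ it equals
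$$-1+\lambda\left(\tfrac12+4u-\tfrac92u^2+2u\ln u\right).$$
Since $\ln u\le2u-1-\ln2$, the bracket is at most
$$\tfrac12+2(1-\ln2)u-\tfrac12u^2\le\tfrac12+2(1-\ln2)^2<0.6884,$$
and $0.6884\,\lambda<0.999$. □

*Proof of Lemma 3.* First suppose $c>u^2$, which forces $0<u<1$. Put
$$d=c-u^2,\qquad L=\ln(c/u^2),\qquad \theta=a/c\in[0,1].$$
Since $c\le u$, we have $d\le ub$ and $L\le-\ln u$. Also $cL\ge d$. The first derivatives are
$$K_a=\frac\lambda2(d-u^2L)\ge0,\qquad K_b=\lambda u(aL-d),\qquad K_c=\frac\lambda2(\theta-1)d\le0.$$
They vanish at $c=u^2$, so $K$ is continuously differentiable. The second derivatives are
$$K_{aa}=0,\qquad K_{ab}=\lambda uL,\qquad K_{ac}=\frac{\lambda d}{2c},$$
$$K_{bb}=\lambda(d-aL+2a-2u^2),\qquad K_{bc}=\lambda u(\theta-1),\qquad K_{cc}=\frac\lambda2\left(\frac{\theta u^2}{c}-1\right).$$

Since $K_c\le0$ and $K_{bc}\le0$,
$$D_jK\ge K_b\ge K_b\big|_{c=u}=-\rho_1.$$
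Since $K_{ac}\ge0$, we have $D_jK_a\le\lambda uL\le\rho_2$.

For the last bound, note that $K_{cc}\le\frac\lambda2(\theta-1)\le\frac12K_{bc}\le0$. Also $i+j-ij/2\le2$ for $i,j\in\{0,1,2\}$. Therefore
$$\begin{aligned}
D_iD_jK&=K_{bb}-(i+j)K_{bc}+ijK_{cc}\\
&\le K_{bb}-2K_{bc}\\
&=\lambda\big[(1-\theta)(d+2ub)+\theta(3d-cL)\big]\\
&\le\lambda ub(3-\theta)\\
&\le\rho_3,
\end{aligned}$$
where the final step uses $u\theta\ge a$.

Now suppose $c\le u^2$. The derivatives in the statement vanish, and $\rho_2,\rho_3\ge0$, so it remains to check that $\rho_1\ge0$. If $b\le0$, then $\rho_1(a,0)=0$. If $b>0$, then $a\le u^2$ gives $\rho_1\ge\lambda u^2(u\ln u+1-u)\ge0$. □

*Proof of Lemma 5.* Since $\sum_jW_j/j\le1$, some stage $j>n/2$ has $W_j\le2$. Condition on the choice of run and on its history up to the start of stage $j$. This fixes $x=x^m$ and $w_j$.

Each stage removes a uniformly random free vertex from each side. So four given vertices on one side are all free at stage $m$ with probability at most
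$$\binom m4\Big/\binom j4\le16(m/n)^4.$$

Fix an edge $vv'$, and suppose that at stage $m$ the vertex $v$ is crowded and $v'$ is free. By concavity of $t/(1+t)$, any three neighbors contribute at most $3/4$ to the sum defining crowdedness. So after discarding $v'$ and any two other neighbors, the free neighbors of $v$ still carry $x$-mass greater than $1/8$. Consequently
$$\sum x_{vv_1}x_{vv_2}x_{vv_3}\,\mathbf 1[v',v_1,v_2,v_3\text{ are free}]\ge8^{-3},$$
where the sum runs over ordered triples of distinct neighbors other than $v'$.

The coefficients in this sum total at most $1$. By Markov's inequality, the event has probability at most $2^{13}(m/n)^4$. Counting both ends of each edge, and using $w_m\le w_j$, we get
$$C_m\le2^{14}(m/n)^4\,\mathbb E\langle x^m,w_j\rangle.$$
Finally, $x^m$ restricts to a fractional matching on the vertices free at stage $j$. The choice of $M_j$ gives $\langle x^m,w_j\rangle\le2w_j(M_j)$, whose expectation is at most $4$. □
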